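\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Uniform bounds for iterated Nekrasov scaling and for the power method with convex maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Nekrasov matrix becomes strictly diagonally dominant under a scaling built from a sweep through its rows. We prove that repeated damped sweeps scale every $H$-matrix, and simultaneously all members of any compact family of $H$-matrices with independently varying rows. The number of sweeps is bounded in terms of the damping, the order $n$ and the largest Gauss--Seidel spectral radius $\rho$ of the comparison matrices, whatever the entries. This follows from our main theorem, which holds for every order-preserving, convex, positively homogeneous self-map of the nonnegative orthant. After $O(n\log 2n)$ initial steps, the Collatz--Wielandt bound at step $k$ of the damped power method has error $O(n\log(2n)/k)$, with constants depending only on the damping and the spectral radius. A second construction needs at most $n/(1-\rho)$ sweeps when $\rho$ is known. The scalings also give nearly optimal moduli-based bounds for the norm of the inverse, and error bounds for vertical linear complementarity problems defined by such families with positive diagonals.
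\end{abstract}
\end{frontmatter}

\section{Introduction}

Scaling a matrix to diagonal dominance is useful for bounding the norm of its inverse, for estimating errors in linear complementarity problems and for proving the convergence of iterative methods. Let us recall the classes involved (see \cite{BP}). A complex matrix $A=(a_{ij})_{1\le i,j\le n}$ is {\it SDD} if $|a_{ii}|>\sum_{j\ne i}|a_{ij}|$ for every $i$. It is an {\it $H$-matrix} if $AS$ is SDD for some positive diagonal matrix $S$. Its {\it comparison matrix} $\M(A)$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. For an $H$-matrix, $|A^{-1}|\le\M(A)^{-1}$ entrywise.

Explicit scaling matrices are known for several subclasses of $H$-matrices. Orera and Pe\~na \cite{OP} obtained them for Nekrasov matrices from the recursion that defines this class. Their basic formula makes sense for any matrix with nonzero diagonal, so it can be applied again to the scaled matrix. Does this process reach all $H$-matrices, and how long does it take? A scaling matrix may have to be arbitrarily ill conditioned, and one could expect the number of repetitions to grow with the size of the entries. We show that it does not. The same holds when one scaling must serve a whole family of matrices whose rows vary independently. In that case the iteration is nonlinear, and our main result, Theorem \ref{main}, is a convergence rate for the nonlinear power method. It is uniform in the starting vector and requires no irreducibility, positive eigenvector or spectral gap.

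Iterative criteria for $H$-matrices can be found in \cite{AH,BGH,Li}. Scaling vectors are computed from matrix--vector products in \cite{Vigna}, and by Laplacian solvers, at a cost depending logarithmically on condition numbers, in \cite{AJSS}. For nonlinear maps, Gaubert and Stott \cite{GS} proved a rate $O(k^{-1/2})$ for a geometrically damped power method, with a constant proportional to the Hilbert distance from the starting vector to a positive eigenvector. The estimates of \cite{AGKS,Lins} also involve constants that depend on the map. For finite families with spectral radii bounded away from one, Akian and Gaubert \cite{AG} bounded the length of policy iteration independently of the entries. That method solves a linear system at each step, and its bound grows with the number of available rows.

The closest earlier result that we know is the steepest increase property of phase-type densities, due to O'Cinneide and Yao \cite{OC,Yao} (see also \cite{HHHT,XY}). In matrix form it reads $Be^B\le(n-1+\rho(B))e^B$ for $B\ge0$. This is a continuous-time analogue of Theorem \ref{main} for a single matrix, and it has no logarithmic factor. We do not use it.

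Section 2 proves the main theorem and constructs two kinds of scaling matrices. Section 3 finds the exact worst-case componentwise error of a nonnegative stationary iteration and uses it to bound $\|A^{-1}\|_\infty$. Section 4 gives a lower bound on the number of sweeps and shows that neither damping nor convexity can be omitted. Section 5 treats complementarity problems.

We end with some notation. Inequalities between vectors, strict or not, hold in every component. The vector of ones is $\one$, logarithms are natural, and $\langle f\rangle_I$ is the mean of a function $f$ over an interval $I$. Superscripts on vectors count iterations. Arithmetic is exact throughout.

\section{Scaling matrices}

We call $T:\R^n_+\to\R^n_+$ {\it monotone sublinear} if there is a compact set $\mathcal P$ of nonnegative matrices such that, for each $x\ge0$,
\begin{equation}\label{sub}
Px\le T(x)\ \text{ for all }P\in\mathcal P,\qquad Px=T(x)\ \text{ for some }P\in\mathcal P.
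\end{equation}
Such a map is continuous, order-preserving, convex and positively homogeneous. Conversely, the last three properties imply \eqref{sub}, because $x\mapsto T_i(\max\{x,0\})$ is then the support function of a compact set of nonnegative rows. The {\it Collatz--Wielandt bound} at $x>0$ and the {\it spectral radius} of $T$ are
\[
c_T(x):=\max_i\frac{T_i(x)}{x_i},\qquad \rho(T):=\inf_{x>0}c_T(x).
\]
The following fact is known (cf. \cite{BN}).

\begin{lemma}\label{radius}
If \eqref{sub} holds, then $\rho(T)=\max_{P\in\mathcal P}\rho(P)$.
\end{lemma}

\begin{proof}
From $Px\le c_T(x)x$ we get $\rho(P)\le\rho(T)$. For $\varepsilon>0$, Brouwer's theorem gives $x>0$ and $\lambda$ with $T(x)+\varepsilon\one\one^Tx=\lambda x$. If $Px=T(x)$, then $\rho(T)\le\lambda=\rho(P+\varepsilon\one\one^T)$. Let $\varepsilon\to0$ and use compactness.
\end{proof}

For $i=1,\ldots,n$, let $\mathcal R_i$ be a nonempty compact set of complex rows $a=(a_1,\ldots,a_n)$ with $a_i\ne0$. The {\it row family} $\A$ consists of all matrices whose $i$th row lies in $\mathcal R_i$ for each $i$. A single matrix with nonzero diagonal is a row family. A {\it sweep} takes $x\ge0$ to the vector $y$ defined by
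\begin{equation}\label{sweep}
y_i=\max_{a\in\mathcal R_i}\frac1{|a_i|}\Big(\tau+\sum_{j<i}|a_j|y_j+\sum_{j>i}|a_j|x_j\Big),\qquad i=1,\ldots,n.
\end{equation}
We write $y=G(x)$ when $\tau=0$ and $y=\Phi(x)$ when $\tau=1$. With $m$ choices for each row, the family has $m^n$ members and a sweep costs $O(mn^2)$ operations.

Split $\M(A)=D-L-U$ into its diagonal, strictly lower and strictly upper parts, and put $G_A:=(D-L)^{-1}U$ and $w_A:=(D-L)^{-1}\one$. By induction on $i$, $G(x)$ is the greatest of the vectors $G_Ax$, and $\Phi(x)$ is the greatest of the vectors $G_Ax+w_A$, for $A\in\A$. Hence $G$ is monotone sublinear and
\begin{equation}\label{phi}
\Phi(x)\le G(x)+\Phi(0).
\end{equation}
A matrix $A$ is an $H$-matrix if and only if $\rho(G_A)<1$ (see \cite{BP}). By Lemma \ref{radius}, all members of $\A$ are $H$-matrices if and only if $\rho(G)=\max_{A\in\A}\rho(G_A)<1$.

The Nekrasov row sums of $A$ are $h_i(A):=|a_{ii}|(G_A\one)_i$, and $A$ is a {\it Nekrasov matrix} if $h_i(A)<|a_{ii}|$ for all $i$. For $X=\diag(x)$ with $x>0$ we have $G_{AX}=X^{-1}G_AX$. Thus $G(x)<x$ means that $AX$ is a Nekrasov matrix for every $A\in\A$. Two more sweeps then give diagonal dominance, by the following version for families of Theorem 2.1 of \cite{OP}.

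\begin{lemma}\label{toSDD}
If $y\ge0$ and $s:=\Phi(y)\le y$, then $s>0$ and $\M(A)s\ge\one$ for all $A\in\A$. In particular, $A\diag(s)$ is SDD. If $x>0$ and $G(x)<x$, one can take $y=\theta x$ with $\theta=\max_i\Phi_i(0)/(x_i-G_i(x))$.
\end{lemma}

\begin{proof}
By \eqref{sweep} and $s\le y$, we have $|a_i|s_i\ge1+\sum_{j\ne i}|a_j|s_j$ for all $a\in\mathcal R_i$. The last assertion follows from \eqref{phi}.
\end{proof}

The scaling matrices of \cite{OP} have diagonal entries $(h_i(A)+\epsilon_i)/|a_{ii}|$. Their nonzero parameters are initialized as $\epsilon_i=t(|a_{ii}|-h_i(A))$ with $0<t<1$. Let us use this value in every row, even if it is negative, and make no further correction. The diagonal entries are then $t+(1-t)h_i(A)/|a_{ii}|>0$. Applying this scaling to $A\diag(x)$ replaces $x$ by $tx+(1-t)G_Ax$. So its repetition is a damped power method.

\begin{theorem}\label{main}
Let $T$ be a monotone sublinear map on $\R^n_+$, let $0<t<1$ and $x^0>0$, and define $x^{k+1}=tx^k+(1-t)T(x^k)$. Put
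\[
\mu:=t+(1-t)\rho(T),\qquad K_n:=44\,n(\log n+9).
\]
Then, for every $k\ge\mu K_n/t$,
\begin{equation}\label{rate}
0\le c_T(x^k)-\rho(T)<\frac{2\mu^2}{t(1-t)}\,\frac{K_n}{k}.
\end{equation}
\end{theorem}

For the proof, replace $T$ by $\frac{1-t}{t}T$ and $x^k$ by $t^{-k}x^k$. The iteration becomes $x^{k+1}=x^k+T(x^k)$, and $\lambda:=1+\rho(T)$ equals $\mu/t$. Let
\[
q_{k,i}:=x_i^{k+1}/x_i^k\ge1,\qquad Q_k:=\max_iq_{k,i}=1+c_T(x^k).
\]
For $k\ge1$ and $u\in\R$, define
\[
g_{k,i}(u):=1-\frac{e^{-u}x_i^{k+1}+e^ux_i^{k-1}}{2x_i^k}
=1-\frac12\Big(e^{-u}q_{k,i}+\frac{e^u}{q_{k-1,i}}\Big),
\]
and $g_k(u):=\max_ig_{k,i}(u)$. Then $g_k(u)$ measures the failure of convexity of the sequence $e^{-ju}x^j$ at $j=k$. Note that $g_k<1$ whatever $T$ and $x^0$ are. This is the source of the uniformity in \eqref{rate}.

Two familiar ideas underlie the next lemma. Convex order-preserving maps preserve lower bounds on second differences, as in the theory of Bellman equations. Moreover, averaging $n$ points of the plane shrinks their convex hull, as in the work of Dmitriev and Dynkin \cite{DD} on stochastic matrices.

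\begin{lemma}\label{decay}
For $k\ge1$ we have $g_{k+1}\le g_k$ on $\R$. Let $\Lambda\ge1$, and let $I$ be an interval of length $\ell\in(0,1]$ on which $g_{k+1}>0$ and $e^u\le\Lambda$. Then
\[
\Big\langle\log\frac{g_k}{g_{k+1}}\Big\rangle_I\ge\frac{\ell}{8\Lambda n}.
\]
\end{lemma}

\begin{proof}
Choose $P\in\mathcal P$ with $Px^k=T(x^k)$, and let $B$ be the sum of $P$ and the identity. Then
\[
x^{k+1}=Bx^k,\qquad x^{k+2}\ge Bx^{k+1},\qquad x^k\ge Bx^{k-1}.
\]
Fix $u$ and put $z^j:=x^j-\frac12(e^{-u}x^{j+1}+e^ux^{j-1})$, so that $z_i^j=g_{j,i}x_i^j$. The three relations give $z^{k+1}\le Bz^k$. Since $g_kx^k-z^k\ge0$,
\[
g_kx^{k+1}-z^{k+1}\ge B(g_kx^k-z^k)\ge g_kx^k-z^k.
\]
Dividing the $i$th component by $x_i^k$, we obtain
\begin{equation}\label{step}
q_{k,i}(g_k-g_{k+1,i})\ge g_k-g_{k,i}\ge0.
\end{equation}
In particular, $g_{k+1}\le g_k$.

Now let $u\in I$ and choose $i$ with $g_{k+1,i}(u)=g_{k+1}(u)$. By \eqref{step} and $q_{k,i}\ge1$, both $g_k-g_{k,i}$ and $g_k-g_{k+1,i}$ lie between $0$ and $q_{k,i}(g_k-g_{k+1})$. Therefore
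\begin{equation}\label{diff}
\begin{split}
q_{k,i}(g_k-g_{k+1})&\ge|g_{k+1,i}-g_{k,i}|\\
&=\frac12\Big|e^{-u}(q_{k,i}-q_{k+1,i})-e^u\Big(\frac1{q_{k,i}}-\frac1{q_{k-1,i}}\Big)\Big|.
\end{split}
\end{equation}
The arithmetic--geometric mean inequality gives $0<g_{k+1}\le1-\sqrt{q_{k+1,i}/q_{k,i}}$. Hence $q_{k+1,i}<q_{k,i}$ and $q_{k,i}-q_{k+1,i}\ge q_{k,i}\,g_{k+1}$. So \eqref{diff} implies
\begin{equation}\label{ratio}
\frac{g_k(u)}{g_{k+1}(u)}\ge1+\frac{|1-\gamma_ie^{2u}|}{2\Lambda},\qquad
\gamma_i:=\frac{1/q_{k,i}-1/q_{k-1,i}}{q_{k,i}-q_{k+1,i}}.
\end{equation}

The index $i$ depends on $u$, but each number $\gamma_j$ does not. Let $\Gamma$ consist of the points $-\frac12\log\gamma_j$ for which $\gamma_j$ is defined and positive. It has at most $n$ elements. Put $d(u):=\min\{\frac12,\dist(u,\Gamma)\}$, with $d=\frac12$ if $\Gamma$ is empty. Whatever the sign of $\gamma_i$,
\[
|1-\gamma_ie^{2u}|\ge1-e^{-2d(u)}\ge\tfrac65d(u).
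\]
Since $\log(1+\xi)\ge\frac56\xi$ for $0\le\xi\le\frac13$, inequality \eqref{ratio} yields $\log(g_k/g_{k+1})\ge d/(2\Lambda)$ on $I$. For $\xi\le\frac12$, the set where $d<\xi$ has measure at most $2n\xi$. Consequently
\[
\int_Id(u)\,du\ge\int_0^{\ell/(2n)}(\ell-2n\xi)\,d\xi=\frac{\ell^2}{4n},
\]
and the result follows.
\end{proof}

The second lemma shows that $g_k$ cannot be too small while the Collatz--Wielandt bound is inaccurate.

\begin{lemma}\label{lower}
Let $k\ge1$ and $0<\eta\le1$, and suppose that $Q_k\ge\lambda e^\eta$. Then $g_k>0$ on $I:=(\log\lambda,\log\lambda+\eta)$, and
\[
\langle\log g_k\rangle_I\ge2\log\frac{\eta}{19n}.
\]
\end{lemma}

\begin{proof}
Let $u\in I$ and $y^j:=e^{-ju}x^j$. Since $e^u>\lambda$, there are $v>0$ and $\lambda'<e^u$ with $v+T(v)\le\lambda'v$. After scaling $v$ so that $x^0\le v$, we have $x^j\le(\lambda')^jv$. Hence $y^j\to0$.

Suppose that $g_k(u)\le0$. By Lemma \ref{decay}, $g_j(u)\le0$ for all $j\ge k$, which means $y^{j+1}-y^j\ge y^j-y^{j-1}$. Since $Q_k>e^u$, some component satisfies $y_i^{k+1}>y_i^k>0$. That component then increases forever, contradicting $y^j\to0$. Thus $g_k>0$ on $I$.

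A function $g_{k,i}$ that takes a positive value has the form
\[
g_{k,i}(u)=1-\frac{\cosh(u-u_i)}{\cosh\omega_i},\qquad\omega_i>0.
\]
Let $Z$ be the set of zeros $u_i\pm\omega_i$ of these functions. It has at most $2n$ elements. If $g_{k,i}(u)>0$ and $\xi:=\omega_i-|u-u_i|$, then $\xi\ge\dist(u,Z)$ and $\cosh\omega_i\ge\cosh(u-u_i)\cosh\xi$. With $d(u):=\min\{1,\dist(u,Z)\}$, we deduce
\[
g_k(u)\ge1-\frac1{\cosh d(u)}\ge\frac{d(u)^2}{3},\qquad u\in I.
\]
For $0<\theta\le1$, the inequality $d<\theta\eta/(4n)$ holds on at most a fraction $\theta$ of $I$. Hence
\[
\langle\log d\rangle_I\ge\int_0^1\log\frac{\theta\eta}{4n}\,d\theta=\log\frac{\eta}{4en}.
\]
Since $3(4e)^2<19^2$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\eta:=\lambda K_n/k\le1$ and suppose that $Q_k\ge\lambda e^\eta$. Going backwards in the iteration, we shall find a value $g_j(u)\ge1$, which is impossible.

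Put $\ell_p:=2^p\eta$ and let $p^*\ge0$ be the first index with $\ell_{p^*}\ge1$. Define
\[
m:=\Big\lceil\frac{16e\lambda n\log(19n)}{\eta}\Big\rceil,\qquad
m_p:=\Big\lceil\frac{8e^2\lambda n\log8}{\ell_p}\Big\rceil\quad(0\le p<p^*),
\]
and $k_0:=k-m$, $k_{p+1}:=k_p-m_p$. Since $p^*\le\sum_{p<p^*}1/\ell_p<2/\eta$,
\[
1+m+\sum_{p<p^*}m_p\le\frac{\lambda n}{\eta}\big(16e\log(19n)+16e^2\log8+4\big)\le\frac{\lambda K_n}{\eta}=k.
\]
So $k_p\ge1$ for all $p\le p^*$. We claim that, for each such $p$, there is a point $u_p$ with
\begin{equation}\label{claim}
u_p\le\log\lambda+\ell_p,\qquad g_{k_p}(u_p)\ge\ell_p^2.
\end{equation}

For $p=0$, apply Lemma \ref{decay} $m$ times on the interval $I$ of Lemma \ref{lower}, with $\Lambda=e\lambda$. This gives
\[
\langle\log g_{k_0}\rangle_I\ge2\log\frac{\eta}{19n}+\frac{m\eta}{8e\lambda n}\ge2\log\eta,
\]
so some $u_0\in I$ satisfies \eqref{claim}.

Assume \eqref{claim} for some $p<p^*$, and write $\ell=\ell_p<1$. Choose $f=g_{k_p,i}$ with $f(u_p)\ge\ell^2$. Since $(1-f)''=1-f$,
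\[
1-f(u_p+\sigma)=(1-f(u_p))\cosh\sigma-f'(u_p)\sinh\sigma.
\]
If $|\sigma|\le\ell$ and $\sigma f'(u_p)\ge0$, the right-hand side is at most
\[
(1-\ell^2)e^{\ell^2/2}\le\frac{1-\ell^2}{1-\ell^2/2}\le1-\frac{\ell^2}{2}.
\]
Thus $g_{k_p}\ge\ell^2/2$ on an interval $I'$ of length $\ell$ with endpoint $u_p$. On $I'$ we have $u\le\log\lambda+2\ell<\log\lambda+2$. Applying Lemma \ref{decay} $m_p$ times with $\Lambda=e^2\lambda$, we get
\[
\langle\log g_{k_{p+1}}\rangle_{I'}\ge\log(\ell^2/2)+\log8=\log\ell_{p+1}^2.
\]
This proves \eqref{claim} for $p+1$.

For $p=p^*$, \eqref{claim} contradicts $g_{k_p}<1$. Hence $Q_k<\lambda e^\eta\le\lambda+2\lambda\eta$. For the original map, $c_T(x^k)-\rho(T)=\frac{t}{1-t}(Q_k-\lambda)$, and \eqref{rate} follows from $\lambda=\mu/t$.
\end{proof}

Since \eqref{rate} encloses the spectral radius from both sides, it also gives a test that can reject a family, reducible or not. Algorithm \ref{alg} uses the midpoint $t=1/2$.

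\begin{algorithm}
\caption{Scaling or rejecting a row family}\label{alg}
\begin{algorithmic}
\State $x=\one$
\For{$k=0,1,2,\ldots$}
  \State $y=G(x)$, \ $c=\max_iy_i/x_i$
  \If{$c<1$}
    \State \Return $\diag(s)$, with $s$ obtained from $x$ by Lemma \ref{toSDD}
  \ElsIf{$k\ge2K_n$ and $c\ge1+8K_n/k$}
    \State \Return ``some member of $\A$ is not an $H$-matrix''
  \EndIf
  \State $x=(x+y)/2$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{scale}
Let $\A$ be a row family and $\rho:=\rho(G)$.
\begin{itemize}
\item[(i)] Let $\rho<1$, $0<t<1$, $x^0>0$ and $x^{k+1}=tx^k+(1-t)G(x^k)$. Then $A\diag(x^k)$ is a Nekrasov matrix for all $A\in\A$ whenever
\[
k\ge\frac{2K_n}{t(1-t)(1-\rho)}.
\]
\item[(ii)] Any answer of Algorithm \ref{alg} is correct. If $\rho\ne1$, it stops with $k\le\lceil8K_n/\min\{1,|1-\rho|\}\rceil$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\rho\le1$, then $\mu\le1$, and \eqref{rate} gives $c_G(x^k)<\rho+2K_n/(t(1-t)k)$ for $k\ge K_n/t$. This proves (i), and shows that a rejection implies $\rho>1$. A returned scaling is correct by Lemma \ref{toSDD}. The stopping bound follows from (i) if $\rho<1$, and from $c_G(x^k)\ge\rho$ if $\rho>1$.
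\end{proof}

Our second construction fixes the number of sweeps in advance. In exchange, it avoids the logarithm and the large constant. It rests on the following inequality for increasing sequences. For a single matrix it is related to \cite{OC,Yao}, and to the bound $n/k$ of \cite{NPZ} for the probability that a Markov chain first hits a given state at time $k$.

\begin{lemma}\label{growth}
Let $0=y^0\le y^1\le\cdots$ and $v>0$ be vectors of $\R^n$. Suppose that for each $k\ge1$ there is a matrix $P_k\ge0$ with
\[
P_kv\le v,\qquad P_ky^k\le y^{k+1},\qquad y^{k+1}-y^k\le P_k(y^k-y^{k-1}).
\]
Then $k(y^k-y^{k-1})\le ny^k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
After a diagonal similarity we may assume $v=\one$. The function
\[
\psi_k(\xi):=\sum_{j=1}^n\min\{\xi,y_j^k\},\qquad\xi\ge0,
\]
is concave and nondecreasing, vanishes at $0$ and is at most $n\xi$. It suffices to prove that $k(y_i^k-y_i^{k-1})\le\psi_k(y_i^k)$ for all $i$. For $k=1$ this follows from the term $j=i$. If it holds for $k$, then, since the row sums of $P_k$ are at most one,
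\[
k(y_i^{k+1}-y_i^k)\le\sum_j(P_k)_{ij}\psi_k(y_j^k)\le\psi_k\big((P_ky^k)_i\big)\le\psi_k(y_i^{k+1}).
\]
In passing from $\psi_k(y_i^{k+1})$ to $\psi_{k+1}(y_i^{k+1})$, no term decreases, and the term $j=i$ increases by $y_i^{k+1}-y_i^k$. This completes the induction.
\end{proof}

\begin{theorem}\label{second}
Let $T$ be a monotone sublinear map on $\R^n_+$, let $k\ge n$ be an integer, and put
\[
r:=1-\frac{n}{k+1},\qquad y^0:=0,\qquad y^{j+1}:=\one+\frac1rT(y^j).
\]
If $\rho(T)<r$, then $T(y^k)<y^k$. In particular, if $\A$ is a row family of $H$-matrices, $T=G$ and $k\ge\lfloor n/(1-\rho(G))\rfloor$, then $A\diag(y^k)$ is a Nekrasov matrix for all $A\in\A$.
\end{theorem}

\begin{proof}
The sequence $y^j$ is nondecreasing. Choose $v>0$ with $T(v)\le rv$, and $P_j\in r^{-1}\mathcal P$ with $P_jy^j=T(y^j)/r$. Then $y^{j+1}=\one+P_jy^j$ and $y^j\ge\one+P_jy^{j-1}$, so Lemma \ref{growth} applies. At the index $k+1$ it reads $ry^{k+1}\le y^k$, that is, $r\one+T(y^k)\le y^k$.
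\end{proof}

Computing $y^k$ and checking that $G(y^k)<y^k$ takes $k$ sweeps. If $\rho(G)<1$ is unknown, trying $k=n,2n,4n,\ldots$ succeeds after fewer than $4n/(1-\rho(G))$ sweeps in all.

\section{Bounding $\|A^{-1}\|_\infty$}

If $s>0$ and $\M(A)s\ge\one$, then Varah's bound \cite{Varah}, applied to $A\diag(s)$ as in \cite{OP}, gives $\|A^{-1}\|_\infty\le\|s\|_\infty$. No bound that uses only the moduli of the entries can be smaller than $\|\M(A)^{-1}\|_\infty$, and Varga \cite{Varga} showed that optimizing the scaling yields this value. We now approach it with a number of sweeps that is again uniform in the entries. For $k\ge n$ and $0<r<1$, let
\[
\beta_k(r):=\sum_{j=0}^{n-1}\binom kj(1-r)^jr^{k-j}.
\]
Part (i) below is a discrete counterpart of the comparison with Erlang distributions in \cite{HHHT}.

\begin{theorem}\label{componentwise}
Let $P\ge0$ be an $n\times n$ matrix with $\rho(P)\le r$, where $0<r<1$. Let $w\ge0$ and $x^*:=(I-P)^{-1}w$.
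\begin{itemize}
\item[(i)] For $k\ge n$ we have $P^kx^*\le\beta_k(r)x^*$, and $\beta_k(r)$ is the least constant valid for all such $P$ and $w$.
\item[(ii)] For $1\le\gamma<1/r$,
\[
\gamma(I-\gamma P)^{-1}w\le\Big(\frac{\gamma(1-r)}{1-\gamma r}\Big)^nx^*.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By continuity we may assume $\rho(P)<r$. Fix $i$, and put $a_l:=((P/r)^lw)_i$ and $\sigma_j:=\sum_{l<j}a_l$. Lemma \ref{growth}, applied to $y^j=\sum_{l<j}(P/r)^lw$, gives $(j-n)\sigma_j\le j\sigma_{j-1}$. Thus $\sigma_j/\binom jn$ is nonincreasing for $j\ge n$. We compare $(a_l)$ with the sequence $\binom l{n-1}$, whose partial sums are $\binom jn$.

(i) We have $x_i^*=H+E$ and $(P^kx^*)_i=E$, where
\begin{align*}
H&:=\sum_{l<k}r^la_l=r^{k-1}\sigma_k+(1-r)\sum_{j=1}^{k-1}r^{j-1}\sigma_j,\\
E&:=\sum_{l\ge k}r^la_l=(1-r)\sum_{j>k}r^{j-1}(\sigma_j-\sigma_k).
\end{align*}
Let $H_0,E_0$ be the same sums for the comparison sequence, and let $\theta:=\sigma_k/\binom kn$. Then $\sigma_j\ge\theta\binom jn$ for $j\le k$, and the reverse holds for $j\ge k$. So $H\ge\theta H_0$ and $E\le\theta E_0$, which gives $E\le x_i^*E_0/(H_0+E_0)$. Finally,
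\[
\frac{E_0}{H_0+E_0}=\sum_{l\ge k}\binom l{n-1}(1-r)^nr^{l-n+1}=\beta_k(r),
\]
since both sides are the probability of fewer than $n$ successes in $k$ independent trials with success probability $1-r$. Equality holds in the first component when $P$ is upper bidiagonal with diagonal $r$ and superdiagonal $1-r$, and $w=(I-P)\one$.

(ii) Let $F(z):=\sum_la_lz^l=(1-z)\sum_{j\ge1}\sigma_jz^{j-1}$. For the comparison sequence this function is $F_0(z)=z^{n-1}/(1-z)^n$. Now take $\theta:=F(r)/F_0(r)$ and $\delta_j:=\sigma_j-\theta\binom jn$, so that $\sum_{j\ge1}\delta_jr^{j-1}=0$. By the monotonicity above, there is $j_0$ such that $\delta_j\ge0$ for $j\le j_0$ and $\delta_j\le0$ for $j>j_0$. Hence
\[
\sum_{j\ge1}\delta_j(\gamma r)^{j-1}\le\gamma^{j_0-1}\sum_{j\ge1}\delta_jr^{j-1}=0.
\]
This says that $F(\gamma r)\le F(r)F_0(\gamma r)/F_0(r)$. Multiplying by $\gamma$ gives (ii).
\end{proof}

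Since $P^kx^*$ is the error after $k$ steps of $x\mapsto Px+w$ from $0$, part (i) controls the relative error of every nonzero component, however small. Taking $x^*=\one$ shows that $\beta_k(r)$ is also the maximum of $\|P^k\|_\infty$ over the substochastic matrices of order $n$ with $\rho(P)\le r$.

\begin{theorem}\label{inverse}
Let $\A$ be a row family with $\rho(G)\le r$, where $0<r<1$, and let $0<\varepsilon\le1$. Put
\[
\alpha:=\frac{\varepsilon(1-r)}{2n},\qquad y^0:=0,\qquad y^{j+1}:=\frac{\Phi(y^j)}{1-\alpha},
\]
and let $s:=\Phi(y^k)$, where
\[
k\ge\frac4{1-r}\Big(2n+\log\frac1{\varepsilon(1-r)}\Big).
\]
Then $s>0$ and $\M(A)s\ge\one$ for all $A\in\A$. Moreover, with $\nu:=\max_{B\in\A}\|\M(B)^{-1}\|_\infty$,
\begin{equation}\label{normbound}
\|A^{-1}\|_\infty\le\nu\le\|s\|_\infty\le(1+\varepsilon)\nu,\qquad A\in\A.
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma:=1/(1-\alpha)$, so that $1-\gamma r\ge(1-r)/2$. There is $v>0$ with $\gamma G(v)<v$. By \eqref{phi}, after multiplying $v$ by a large constant we have $\gamma\Phi(v)\le v$. Thus the nondecreasing sequence $y^j$ is bounded, and its limit satisfies
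\[
y^*=\gamma\Phi(y^*)=\gamma(G_By^*+w_B)\quad\text{for some }B\in\A.
\]
Since $(I-G_B)^{-1}w_B=\M(B)^{-1}\one$, Theorem \ref{componentwise}(ii) gives
\[
y^*\le\Big(1-\frac{\varepsilon}{2n}\Big)^{-n}\M(B)^{-1}\one\le(1+\varepsilon)\M(B)^{-1}\one.
\]
From $y^{j+1}\ge\gamma(G_By^j+w_B)$ and Theorem \ref{componentwise}(i),
\[
y^*-y^k\le(\gamma G_B)^ky^*\le\beta_k(\gamma r)y^*.
\]
Inserting the factors $2^{n-1-j}\ge1$ in the definition of $\beta_k$, we find
\[
\beta_k(\gamma r)\le2^{n-1}\Big(1-\frac{1-\gamma r}{2}\Big)^k\le2^{n-1}e^{-k(1-r)/4}\le\alpha.
\]
Therefore $s=\Phi(y^k)\le\Phi(y^*)=(1-\alpha)y^*\le y^k$, and Lemma \ref{toSDD} applies. We conclude that
\[
\M(A)^{-1}\one\le s\le(1+\varepsilon)\M(B)^{-1}\one\quad\text{for all }A\in\A,
\]
which proves \eqref{normbound}.
\end{proof}

A suitable $r$ is provided by the bounds $c_G(x^k)$ of Theorem \ref{main}.

\section{Sharpness and examples}

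For a single matrix and the starting vector $\one$, both constructions of Section 2 return $p(G_A)\one$, where $p$ is a polynomial with nonnegative coefficients. Its degree is the number of sweeps used to build the vector. The next result applies to every rule of this kind.

\begin{theorem}\label{sharp}
Let $n=2m\ge4$ and $0<\rho<1$. Let $p$ be a polynomial of degree at most $k$ with nonnegative coefficients, which may depend on $n$ and $\rho$. Suppose that, for every $H$-matrix $A$ of order $n$ with $\rho(G_A)=\rho$, the vector $x=p(G_A)\one$ is positive and $A\diag(x)$ is a Nekrasov matrix. Then
\[
k+1\ge\frac{n-2}{2(1-\rho)}.
\]
\end{theorem}

\begin{proof}
For $M>0$, let $A$ have unit diagonal, and let its other nonzero entries be
\[
a_{2l-1,2l}=-1,\quad a_{2l,2l-1}=-\rho\quad(1\le l\le m),\qquad a_{2l,2l+2}=-M\quad(1\le l<m).
\]
Then $(G_Ax)_{2l-1}=x_{2l}$ and $(G_Ax)_{2l}=\rho x_{2l}+Mx_{2l+2}$, with $x_{2m+2}:=0$. So $\rho(G_A)=\rho$. Put $\varphi(z):=(1-z)p(z)$. The second component of $x-G_Ax=\varphi(G_A)\one$ is
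\[
\sum_{j=0}^{m-1}\frac{\varphi^{(j)}(\rho)}{j!}M^j,
\]
and it must be positive for all $M$. If $\deg p\le m-2$, this polynomial in $M$ has a negative leading coefficient. Hence $\deg p\ge m-1$, so $p^{(m-2)}(\rho)>0$, and we must have $\varphi^{(m-1)}(\rho)\ge0$. As the coefficients of $p$ are nonnegative,
\[
(m-1)p^{(m-2)}(\rho)\le(1-\rho)p^{(m-1)}(\rho)\le\frac{(1-\rho)(k-m+2)}{\rho}\,p^{(m-2)}(\rho).
\]
This gives $(1-\rho)(k+1)\ge m-1$.
\end{proof}

Among these rules, Theorem \ref{second} is therefore optimal up to a factor that tends to $2$ as $n\to\infty$. For fixed $t$, Corollary \ref{scale}(i) is optimal up to a factor $O(\log n)$. We do not know whether the logarithm is needed in Theorem \ref{main}. Note also that, for one dense matrix, these sweep counts do not improve on the cost of Gaussian elimination.

\begin{example}
For $m=2$ and $\rho=1/2$, the matrices of the last proof are
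\[
A=\begin{pmatrix}1&-1&0&0\\-\frac12&1&0&-M\\0&0&1&-1\\0&0&-\frac12&1\end{pmatrix}.
\]
If $s>0$ and $A\diag(s)$ is SDD, then $s_2/s_4>2M$. So the condition number of every scaling tends to infinity with $M$. With $t=1/2$, $x^0=\one$ and $\mu=3/4$, the iterates are
\begin{gather*}
x_4^k=\mu^k,\qquad x_3^k=2\mu^k-2^{-k},\qquad x_2^k=x_4^k+\tfrac12Mk\mu^{k-1},\\
x_1^k=x_3^k+M(k\mu^{k-1}-4\mu^k+2^{2-k}).
\end{gather*}
For $k\ge1$, the terms of $x^k-G_Ax^k$ that do not contain $M$ are positive. The coefficients of $M$ in the first two components are $\frac12(k-6)\mu^{k-1}+2^{2-k}$ and $\frac14(k-3)\mu^{k-1}$. Hence six sweeps give a Nekrasov matrix for every $M$, while five do not when $M$ is large.
\end{example}

\begin{example}
Damping cannot be omitted. For $M\ge1$ and $0<\rho<1$, let
\[
A=\begin{pmatrix}1&-1&0\\0&1&-M\\-\rho^2/M&0&1\end{pmatrix}.
\]
Here $G_Ax=(x_2,Mx_3,\rho^2x_2/M)^T$ and $\rho(G_A)=\rho$. The condition $G_Ax<x$ requires $M<x_2/x_3<M/\rho^2$. For $t=0$ and $x^0=\one$, this quotient alternates between $1$ and $M^2/\rho^2$, so a Nekrasov matrix is never reached.
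\end{example}

\begin{example}
Convexity cannot be omitted either. For $M\ge1$, the map $T(x)=(M\sqrt{x_1x_2},0)^T$ is order-preserving and positively homogeneous, and $\rho(T)=0$. With $t=1/2$ and $x^0=\one$, the numbers $c_k:=c_T(x^k)$ satisfy $c_0=M$ and $c_{k+1}=c_k/\sqrt{1+c_k}$. As long as $c_k\ge1$, we have $2c_{k+1}\ge\sqrt{2c_k}$. Thus $c_k<1$ requires $k>\log_2\log_2(2M)$, which is unbounded although $n=2$.
\end{example}

\section{Error bounds for vertical LCP of $H$-matrices}

Given real $n\times n$ matrices $A_0,\ldots,A_m$ and vectors $b_0,\ldots,b_m$, the {\it vertical linear complementarity problem} asks for a zero $x^*$ of
\[
R(x):=\min\{A_0x+b_0,\ldots,A_mx+b_m\},
\]
where the minimum is taken componentwise. The usual LCP has $m=1$, $A_0=I$ and $b_0=0$. Error bounds in terms of rowwise convex combinations of the matrices were obtained in \cite{CX} for the usual problem and in \cite{ZCX} for the vertical one. Scaling matrices were used to estimate the former in \cite{GP,OP}. Theorem \ref{inverse} supplies one scaling for all these combinations at once.

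\begin{theorem}\label{lcp}
Let $A_0,\ldots,A_m$ have positive diagonal entries, and let $\mathcal R_i$ be the set of their $i$th rows. Suppose that the resulting row family $\A$ consists of $H$-matrices, and let $s$ be given by Theorem \ref{inverse}. Then, for all $b_0,\ldots,b_m$, the problem has a unique solution $x^*$, and
\begin{equation}\label{error}
\|x-x^*\|_\infty\le\|s\|_\infty\|R(x)\|_\infty,\qquad x\in\R^n.
\end{equation}
If all off-diagonal entries of $A_0,\ldots,A_m$ are nonpositive, then no constant smaller than $\|s\|_\infty/(1+\varepsilon)$ can replace $\|s\|_\infty$ in \eqref{error} for all $x$ and all $b_0,\ldots,b_m$.
\end{theorem}

\begin{proof}
The number $R_i(x)-R_i(y)$ lies between the least and the greatest of the numbers $(A_l(x-y))_i$. Hence $R(x)-R(y)=C(x-y)$, where the $i$th row of $C$ is a convex combination of the rows in $\mathcal R_i$. Since the diagonal entries are positive, Theorem \ref{inverse} gives $\M(C)s\ge\one$.

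Let $\|z\|_s:=\max_i|z_i|/s_i$. For a small $\tau>0$ independent of $C$, we have $|I-\tau C|s\le s-\tau\one$. So $x\mapsto x-\tau R(x)$ is a contraction in this norm, and $x^*$ exists and is unique. If the index $i$ attains $\|z\|_s$, then
\begin{equation}\label{weighted}
|(Cz)_i|\ge\|z\|_s(\M(C)s)_i\ge\|z\|_s\ge\|z\|_\infty/\|s\|_\infty.
\end{equation}
Taking $y=x^*$ and $z=x-x^*$ proves \eqref{error}.

Under the sign hypothesis, every member of $\A$ equals its comparison matrix. Choose $B\in\A$ with $\|B^{-1}\one\|_\infty=\nu$, and let its $i$th row come from $A_{l(i)}$. Set $(b_l)_i=0$ if $l=l(i)$ and $(b_l)_i=1$ otherwise. Then $x^*=0$ and $R(x)=Bx$ near $0$. A small positive multiple of $B^{-1}\one$ shows that any valid constant is at least $\nu$, and $\nu\ge\|s\|_\infty/(1+\varepsilon)$ by \eqref{normbound}.
\end{proof}

For the usual LCP with matrix $A$, the rows of $I$ do not affect $G$, so $G(x)=G_Ax$. The hypothesis then only requires $A$ to be an $H$-matrix with positive diagonal, and \eqref{weighted} bounds the constant of Chen and Xiang \cite{CX}:
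\[
\max_{d\in[0,1]^n}\big\|(I-\diag(d)+\diag(d)A)^{-1}\big\|_\infty\le\|s\|_\infty.
\]
When $A=\M(A)$, the two sides differ by a factor of at most $1+\varepsilon$.

\end{document}
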